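# Removing the Spectral Gap from the Heterogeneity Error of Decentralized SGD by Client Placement

Claude

*Autonomous unpublished manuscript*

## Abstract

With heterogeneous clients, Decentralized Stochastic Gradient Descent (D-SGD) incurs an error proportional to $\gamma^2/p^2$, where $\gamma$ is the step size and $p$ is the spectral gap of the network. This is tight when the clients sit at the worst possible nodes. We study how small the error can be when the network and the clients are fixed and only the assignment of clients to nodes is chosen. For heterogeneity of rank $r$ (for instance, label skew with $r$ classes), we construct a placement that suppresses the heterogeneity in all slow modes of the network at once. On two- and three-dimensional tori with $n$ nodes, it replaces $1/p^2$ by $r\log(2n/r)$ and $r^{1/3}$. On every connected network with edge weights bounded below, it gives a strongly convex rate independent of $p$ and a convex rate logarithmic in $1/p$. On vertex-transitive networks, its worst-case heterogeneity error is optimal among all placements up to a logarithmic factor. On tori, the same placement also attains the optimal number of communication rounds among decentralized first-order methods, up to logarithms and the condition number.

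## 1 Introduction

Consider $n$ clients that jointly solve
$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big]$$
over a network with $n$ nodes and gossip matrix $W$. A *placement* is a permutation $\pi$ that puts client $\pi(u)$ at node $u$. D-SGD (Nedić and Ozdaglar, 2009; Lian et al., 2017) performs the update
$$x_u^{t+1}=\sum_v W_{uv}x_v^t-\gamma\big(\nabla f_{\pi(u)}(x_u^t)+\xi_u^t\big),\tag{1}$$
where $\xi_u^t$ is the gradient noise. If the local gradients deviate from the global one by $\zeta$, the standard bounds contain a term of order $\gamma^2\zeta^2/p^2$, and this term is necessary in the worst case (Yuan et al., 2016; Koloskova et al., 2020). The factor $1/p^2$ has order $n^4$ on a ring and $n^2$ on a two-dimensional torus.

A quadratic example shows where the factor comes from. Let $f_i(x)=\frac\mu2\|x\|^2+\langle g_i,x\rangle$ with $\sum_i g_i=0$, and let $G_\pi$ be the matrix with rows $g_{\pi(u)}$. Without noise, the fixed point of (1) is $-\gamma(I-W+\gamma\mu I)^{-1}G_\pi$. In terms of the eigenpairs $(\lambda_k,\varphi_k)$ of $I-W$, its mean squared distance to the optimum is
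$$\gamma^2\cdot\underbrace{\frac1n\sum_{k=1}^{n-1}\frac{\|\varphi_k^\top G_\pi\|^2}{(\lambda_k+\gamma\mu)^2}}_{\text{placement error}}.$$
The worst case occurs when the heterogeneity is aligned with the slowest mode. Vogels et al. (2023) point out that a favorable pattern of gradients can have a small error even without a spectral gap. This leaves a question that, to our knowledge, has been open: *can every collection of clients be arranged into a favorable pattern, and how favorable can it be?* It arises whenever indivisible data sets are assigned to the positions of a prescribed topology.

We distinguish three kinds of placements (see Table 1):

- **Arbitrary Placement.** All of the heterogeneity may lie in the slowest mode. This is the setting of the standard upper and lower bounds.
- **Random Placement.** The heterogeneity is spread evenly over the modes. The slowest $\theta$ fraction of the modes receives a $\theta$ fraction of its energy.
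- **Balanced Placement** (this work). The permutation is drawn using an $r$-dimensional signature of each client. On a vertex-transitive network, the slowest $\theta$ fraction receives energy $O(\zeta^2\min\{\theta,r\theta^2\})$, for all $\theta$ simultaneously.

Existing data-aware designs choose the edges or the mixing weights so that each neighborhood resembles the population (Bellet et al., 2022; Dandi et al., 2022; Le Bars et al., 2023). Where guarantees are given, they reduce $\zeta$ and keep the factor $1/p^2$. We leave $W$ and the update (1) unchanged and reduce that factor.

**Table 1.** Coefficient of $\gamma^2\zeta^2$ as $\gamma\to0$, in the worst case over clients with heterogeneity of rank $r\le n$. Numerical constants are omitted.

| Network | Arbitrary | Random | Balanced (Theorem 2) | Lower bound for all placements (Theorem 3) |
|---|---|---|---|---|
| Ring | $n^4$ | $n^3$ | $rn^2$ | $rn^2$ |
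| 2D torus | $n^2$ | $n$ | $r\log(2n/r)$ | $r$ |
| 3D torus | $n^{4/3}$ | $n^{1/3}$ | $r^{1/3}$ | $r^{1/3}$ |

We make three contributions:

- **Upper bounds.** We express the convergence of D-SGD through the placement error (Theorem 1) and construct a placement that makes this error small (Theorem 2). For strongly convex clients, one pilot run replaces all prior knowledge of the heterogeneity (Example 4).
- **Lower bounds.** On every vertex-transitive network, the bound of Theorem 2 is optimal up to a factor $O(\log(2n/r))$ (Theorem 3).
- **General methods.** On tori, we determine the communication complexity of strongly convex decentralized optimization with free placement, up to logarithms and the condition number (Theorem 4).

## 2 Convergence Analysis

*Notations.* We write $\|\cdot\|$ for the Euclidean norm of vectors and the Frobenius norm of matrices. A matrix is *centered* if its rows sum to zero. If $G$ has rows $g_1,\dots,g_n$, then row $u$ of $G_\pi$ is $g_{\pi(u)}$. We let $J=\mathbf 1\mathbf 1^\top/n$. The symbols $\lesssim,\gtrsim,\asymp$ hide numerical constants, which on a torus may depend on its dimension.

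### 2.1 Setup

Let $n\ge2$. The matrix $W$ is symmetric, has nonnegative entries and unit row sums, and satisfies $W\succeq\frac12I$. The last condition can be enforced by replacing $W$ with $(3I+W)/4$. The network is connected, so the Laplacian $\mathcal L=I-W$ has eigenvalues
$$0=\lambda_0<p=\lambda_1\le\dots\le\lambda_{n-1}\le\tfrac12,$$
with orthonormal eigenvectors $\varphi_k$.

Let $\omega$ be the largest number such that the edges with $W_{uv}\ge\omega$ connect all nodes. With Metropolis weights on a graph of bounded degree, $\omega$ is bounded below by a constant. We call $W$ *transitive* if it is invariant under a transitive group of node permutations.

All nodes start at the same point $x^0$. Given the placement and the past, the vectors $\xi_u^t$ are independent across $u$, have mean zero, and satisfy $\mathbb E\|\xi_u^t\|^2\le\sigma^2$. When $f$ has a minimizer $x^*$, we let $R=\|x^0-x^*\|$.

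**Assumption 1 (Heterogeneity of rank $r$).** There are a centered matrix $Z\in\mathbb R^{n\times r}$ with rows $\|z_i\|\le1$ and a $\zeta$-Lipschitz map $\psi:\mathbb R^d\to\mathbb R^r$ such that $f_i=f+\langle z_i,\psi\rangle$ for all $i$.

The placement uses only the *signatures* $z_i$ and does not need $\psi$. Under label skew, $f_i=\sum_{c=1}^r q_{ic}h_c$, where $q_i$ lists the class proportions of client $i$ and $h_c$ is the loss on class $c$. One can then take $z_i=(q_i-\bar q)/\sqrt2$ and $\psi=\sqrt2\,(h_c-f)_{c\le r}$, where $\bar q$ is the mean of the $q_i$. This gives $\zeta\le\sqrt{2r}\max_c\mathrm{Lip}(h_c-f)$.

For differentiable clients, let $G(x)$ have rows $\nabla f_i(x)-\nabla f(x)$. Under Assumption 1, the function $\sum_i c_i(f_i-f)$ is $\zeta\|\sum_i c_iz_i\|$-Lipschitz for all coefficients $c_i$. Hence
$$\|\varphi_k^\top G(x)_\pi\|\le\zeta\,\|\varphi_k^\top Z_\pi\|\qquad\text{for all }x,\ k,\ \pi.\tag{2}$$

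### 2.2 Placement Error

**Definition 1 (Placement Error).** For a centered matrix $G$ and $s\ge0$, define
$$\Phi_s(G_\pi)=\frac1n\sum_{k\ge1}\frac{\|\varphi_k^\top G_\pi\|^2}{(\lambda_k+s)^2},\qquad \Psi(G_\pi)=\frac1n\sum_{k\ge1}\frac{\|\varphi_k^\top G_\pi\|^2}{\lambda_k}.$$

The first quantity governs smooth problems and the second governs nonsmooth ones. We bound both in terms of the spectrum of the network.

**Definition 2 (Spectral Profile).** Let $P_\lambda=\sum_{k:\,0<\lambda_k\le\lambda}\varphi_k\varphi_k^\top$, $N(\lambda)=\frac1n\operatorname{tr}P_\lambda$ and $N^*(\lambda)=\max_uP_\lambda(u,u)$. Define
$$H_r(s)=\int_0^\infty N(\lambda)\min\{1,rN^*(\lambda)\}\frac{2\,d\lambda}{(\lambda+s)^3},\qquad H_\infty(s)=\frac1n\sum_{k\ge1}\frac1{(\lambda_k+s)^2},\qquad \nu_s=\frac1n\sum_{k\ge1}\frac1{\lambda_k+s}.$$

We always have $N\le N^*\le1$ and $H_r\le H_\infty$. If $W$ is transitive, then $N^*=N$, and Lemma 4 gives
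$$H_r(s)\asymp\frac1n\sum_{k\ge1}\frac{\min\{1,rk/n\}}{(\lambda_k+s)^2}.\tag{3}$$

### 2.3 Main Theorems

The first theorem holds for any fixed placement.

**Theorem 1.** Run (1) for $T$ steps with placement $\pi$.

(i) Let each $f_i$ be $\mu$-strongly convex and $L$-smooth, and put $\kappa=L/\mu$. If $\gamma\le\frac1{4L}$ and $s=\gamma\mu$, then
$$\frac1n\sum_u\mathbb E\|x_u^T-x^*\|^2\le e_0+6\kappa\gamma^2\Phi_s\big(G(x^*)_\pi\big),\qquad e_0:=2R^2e^{-sT/2}+\frac{4\gamma\sigma^2}{\mu n}+6\kappa\gamma^2\sigma^2\nu_s.$$

(ii) Let Assumption 1 hold, let each $f_i$ be $L$-smooth, and let $\Delta=f(x^0)-\inf f<\infty$. If $\gamma\le\frac p{2L}$, then the node averages $\bar x^t$ satisfy
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x^t)\|^2\le\frac{2\Delta}{\gamma T}+\frac{\gamma L\sigma^2}n+8\gamma^2L^2\big(\sigma^2\nu_0+\zeta^2\Phi_0(Z_\pi)\big).$$

(iii) Let Assumption 1 hold, let each $f_i$ be convex and $\Gamma$-Lipschitz, and let $f$ have a minimizer. Use subgradients in (1). For every $\gamma>0$, the time averages $\hat x_u=\frac1T\sum_{t<T}x_u^t$ satisfy
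$$\frac1n\sum_u\mathbb Ef(\hat x_u)-f(x^*)\le\frac{R^2}{2\gamma T}+\gamma(\Gamma^2+\sigma^2)+\frac{\gamma\zeta^2}2\Psi(Z_\pi).$$

The second theorem is our main result.

**Theorem 2.** Let $Z\in\mathbb R^{n\times r}$ be centered, with rows of norm at most one. Algorithm 1 (Appendix B) returns a random placement $\pi$ such that, for every $\lambda>0$ and every fixed centered matrix $G$,
$$\frac1n\mathbb E\|P_\lambda Z_\pi\|^2\le96\,rN(\lambda)N^*(\lambda),\qquad \frac1n\mathbb E\|P_\lambda G_\pi\|^2\le4N(\lambda)\frac{\|G\|^2}n.\tag{4}$$
Consequently, for every $s\ge0$,
$$\mathbb E\,\Phi_s(Z_\pi)\le96H_r(s),\qquad \mathbb E\,\Phi_s(G_\pi)\le4H_\infty(s)\frac{\|G\|^2}n.\tag{5}$$

We call this $\pi$ the *balanced placement* for $Z$. It does not depend on the step size or the horizon. The bounds for $G$ show that heterogeneity missed by the signatures costs at most four times what it costs under Random Placement (Example 1).

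The construction arranges the clients in a binary tree and moves the nodes down this tree by randomized rounding. At each level, the $K$ slowest modes are preserved exactly until fewer than $4Kr$ nodes are undecided. Only those nodes contribute variance to these modes.

The third theorem bounds what any placement can achieve. For $1\le r\le n$, define
$$\underline H_r(s)=\frac1{15}\ \max_{m\in\mathbb N,\ 1\le m\le n/r}\ \frac{rm}{n^2}\sum_{k\ge3m-2}\frac1{(\lambda_k+s)^2}.$$

**Theorem 3.** Let $W$ be transitive and $1\le r\le n$.

(i) For every $s\ge0$, there is a centered $Z\in\mathbb R^{n\times r}$ with rows of norm at most one such that every placement satisfies
$$\Phi_s(Z_\pi)\ge\underline H_r(s)\ge\frac{H_r(s)}{180\log_2(2n/r)}.$$

(ii) For all $T\ge1$ and $\mu,\zeta,R>0$, there is a quadratic instance of Assumption 1 with $d=r$, $L=\mu$ and $\sigma=0$ such that, for every placement and every $0<\gamma\le\frac1{4L}$,
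$$\frac1n\sum_u\|x_u^T-x^*\|^2\ge e^{-3}\min\Big\{R^2,\ \frac{\zeta^2\,\underline H_r(1/T)}{\mu^2T^2}\Big\}.$$

## 3 Case Studies

We now evaluate these bounds. The calculations are in Appendix G.

### 3.1 Analyses of Arbitrary and Random Placements

**Example 1 (Arbitrary and Random Placements).** Every placement satisfies $\Phi_s(Z_\pi)\le(p+s)^{-2}$ and $\Psi(Z_\pi)\le1/p$, so Theorem 1 recovers the usual dependence on $p$. A uniformly random placement satisfies
$$\mathbb E\,\Phi_s(G_\pi)=\frac{\|G\|^2}{n-1}H_\infty(s).$$

By (3), balancing improves on a random shuffle by a factor of order $\min\{1,rk/n\}$ in the $k$-th term.

### 3.2 Analyses of the Balanced Placement

*Analysis on arbitrary networks.* No connected network has a larger spectral profile than a path with the same edge weights, up to a constant (Lemma 3). This gives bounds that hold for all topologies.

**Example 2 (Every Connected Network).** Let Assumption 1 hold and let $\pi$ be the balanced placement. For $s>0$,
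$$H_r(s)\le\frac{16r}{\omega s},\qquad \nu_s\le\frac7{\sqrt{\omega s}},\qquad \mathbb E\,\Psi(Z_\pi)\le1+\frac{1536\,r}\omega\ln\frac1p.$$
In Theorem 1(i), take $\gamma=\frac{2a}{\mu T}$ with $1\le a\le\frac T{8\kappa}$. Then
$$\frac1n\sum_u\mathbb E\|x_u^T-x^*\|^2\lesssim R^2e^{-a}+\frac{a\sigma^2}{\mu^2nT}+\frac{a^2\kappa}{\mu^2}\Big(\frac{\sigma^2}{\sqrt\omega\,T^{3/2}}+\frac{r\zeta^2}{\omega T}\Big).$$
In Theorem 1(iii), a tuned step size gives the error
$$O\Big(R\sqrt{\big(\Gamma^2+\sigma^2+\zeta^2r\,\omega^{-1}\ln(1/p)\big)/T}\Big).$$

The first rate does not contain $p$, and it is informative even when $T$ is much smaller than the diameter. The second rate depends on $p$ only logarithmically. The classical rate of distributed dual averaging scales as $1/\sqrt{pT}$ (Duchi et al., 2012). Note that our guarantees are averaged over the nodes.

*Analysis on tori.* The $D$-dimensional torus is $(\mathbb Z/M\mathbb Z)^D$ with $M\ge3$ and $n=M^D$. We take $W$ to be $\frac34I$ plus $\frac14$ times the transition matrix of the simple random walk.

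**Example 3 (Tori).** For $1\le r\le n$,
$$H_r(0)\asymp\begin{cases}rn^2,&D=1,\\ r\log(2n/r),&D=2,\\ r^{1/3},&D=3,\end{cases}\qquad \underline H_r(0)\gtrsim\begin{cases}rn^2,&D=1,\\ r,&D=2,\\ r^{1/3},&D=3.\end{cases}$$
With the balanced placement and a tuned step size, the nonconvex bound of Theorem 1(ii) becomes
$$O\bigg(\sqrt{\frac{L\Delta\sigma^2}{nT}}+\Big(\frac{L\Delta\sqrt{\sigma^2\nu_0+\zeta^2H_r(0)}}T\Big)^{2/3}+\frac{L\Delta}{pT}\bigg).\tag{6}$$

Treat $L,\Delta,\sigma,\zeta$ as positive constants. On the 2D torus, the first term of (6) dominates after $O(r^2n^3\log^2n)$ steps. For arbitrary placements, the corresponding bounds are $n^3/p^4\asymp n^7$ for D-SGD (Koloskova et al., 2020) and $n^3/p^2\asymp n^5$ for Exact Diffusion, which corrects the bias explicitly (Alghunaim and Yuan, 2022).

*Analysis without signatures.* Theorem 1(i) involves only the gradients at $x^*$, which have rank at most $d$. They are unknown, but a rough estimate is enough because of the second bound in (5).

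**Example 4 (One Pilot Run).** Suppose only the conditions of Theorem 1(i), and let $\zeta_*=\max_i\|\nabla f_i(x^*)\|$. Proceed as follows:

1. Run $T$ steps under Random Placement, and let $\tilde x$ be the final node average.
2. Collect $G(\tilde x)$ once, divide it by its largest row norm (if nonzero), and draw its balanced placement.
3. Run $T$ steps from $x^0$ under the new placement.

The final iterates satisfy
$$\frac1n\sum_u\mathbb E\|x_u^T-x^*\|^2\lesssim\big(1+\kappa^3s^2H_\infty(s)\big)e_0+\kappa\gamma^2\zeta_*^2\big(H_d(s)+\kappa^3H_1(s)\big).$$

Since $s^2H_\infty(s)\le1$ and $H_1\le H_d$, this is within a factor $O(\kappa^3)$ of the bound obtained by balancing $G(x^*)$ itself.

## 4 General Decentralized Methods

*Setup.* We now allow any first-order method in the linear-span model (Arjevani and Shamir, 2015; Scaman et al., 2017). Each node keeps a subspace of $\mathbb R^d$, initially $\{0\}$. At any time, it may add the exact gradient of its own client at a point of this subspace. In one communication round, it adds the subspaces of its neighbors. Its output $x_u$ must lie in its subspace.

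We consider $\mu$-strongly convex, $L$-smooth clients that satisfy Assumption 1 and $\|x^*\|\le\zeta/\mu$. For $\varepsilon\in(0,1)$, the outputs are *$\varepsilon$-accurate* if
$$\frac1n\sum_u\mathbb E\|x_u-x^*\|^2\le\varepsilon\,\zeta^2/\mu^2.$$

*Main theorem.* Under adversarial placement, the number of rounds must grow with the diameter (Scaman et al., 2017), which has order $n^{1/D}$ on a torus. With free placement, $n$ is replaced by
$$n_\varepsilon=\min\big\{n,\ 1/\varepsilon,\ \sqrt{r/\varepsilon}\big\}.$$

**Theorem 4.** Consider the $D$-dimensional torus, with $D$ fixed.

(i) Under the balanced placement, gradient descent with Chebyshev gossip is $\varepsilon$-accurate after $O\big(\kappa\,n_\varepsilon^{1/D}\log^2(2/\varepsilon)\big)$ rounds.

(ii) If $(2T+1)^D<n_\varepsilon/32$, there is an instance with $d=r$ on which no method is $\varepsilon$-accurate after $T$ rounds, under any placement.

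The placement in (i) is the same for all $\varepsilon$.

## 5 Conclusion

When the heterogeneity has low rank and the placement can be chosen, the factor $1/p^2$ in the error of D-SGD can be replaced by $H_r$. This quantity is optimal up to a logarithm on every transitive network. For small step sizes, it is optimal up to a constant on rings and 3D tori.

Three questions remain. First, a logarithmic gap is left on the 2D torus, and Theorem 3 does not cover non-transitive networks. Second, the nonconvex bound (6) keeps the term $L\Delta/(pT)$, which comes from the step-size restriction. Third, we have not optimized the dependence on $\kappa$.

## References

- S. Alghunaim and K. Yuan. A unified and refined convergence analysis for non-convex decentralized learning. *IEEE Trans. Signal Process.*, 2022.
- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
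- N. Bansal. On a generalization of iterated and randomized rounding. *STOC*, 2019.
- N. Bansal and S. Garg. Algorithmic discrepancy beyond partial coloring. *STOC*, 2017.
- A. Bellet, A.-M. Kermarrec, and E. Lavoie. D-Cliques: Compensating for data heterogeneity with topology in decentralized federated learning. *SRDS*, 2022.
- A. Berahas, R. Bollapragada, N. Keskar, and E. Wei. Balancing communication and computation in distributed optimization. *IEEE Trans. Autom. Control*, 2019.
- D. Bilyk, F. Dai, and S. Steinerberger. General and refined Montgomery lemmata. *Math. Ann.*, 2019.
- Y. Dandi, A. Koloskova, M. Jaggi, and S. Stich. Data-heterogeneity-aware mixing for decentralized learning. arXiv:2204.06477, 2022.
- J.-C. Deville and Y. Tillé. Efficient balanced sampling: The cube method. *Biometrika*, 2004.
- J. Duchi, A. Agarwal, and M. Wainwright. Dual averaging for distributed optimization: Convergence analysis and network scaling. *IEEE Trans. Autom. Control*, 2012.
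- N. Harvey and S. Samadi. Near-optimal herding. *COLT*, 2014.
- A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.
- K. G. Larsen. Constructive discrepancy minimization with hereditary L2 guarantees. *STACS*, 2019.
- B. Le Bars, A. Bellet, M. Tommasi, E. Lavoie, and A.-M. Kermarrec. Refined convergence and topology learning for decentralized SGD with heterogeneous data. *AISTATS*, 2023.
- X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, and J. Liu. Can decentralized algorithms outperform centralized algorithms? *NeurIPS*, 2017.
- Y. Lu, W. Guo, and C. De Sa. GraB: Finding provably better data permutations than random reshuffling. *NeurIPS*, 2022.
- R. Lyons and S. Oveis Gharan. Sharp bounds on random walk eigenvalues via spectral embedding. *IMRN*, 2018.
- K. Mishchenko, A. Khaled, and P. Richtárik. Random reshuffling: Simple analysis with vast improvements. *NeurIPS*, 2020.
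- A. Nedić and A. Ozdaglar. Distributed subgradient methods for multi-agent optimization. *IEEE Trans. Autom. Control*, 2009.
- G. Neglia, C. Xu, D. Towsley, and G. Calbi. Decentralized gradient methods: Does topology matter? *AISTATS*, 2020.
- L. Palmieri, L. Valerio, C. Boldrini, A. Passarella, M. Conti, and J. Kertész. How network topology and data heterogeneity shape decentralized learning: A spectral analysis. arXiv:2611.26104, 2026.
- A. Parada-Mayorga, D. Lau, J. Giraldo, and G. Arce. Blue-noise sampling on graphs. *IEEE Trans. Signal Inf. Process. Netw.*, 2019.
- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.
- L. Versini, P. Mangold, and A. Dieuleveut. Tight analysis of decentralized SGD: A Markov chain perspective. arXiv:2601.07021, 2026.
- T. Vogels, H. Hendrikx, and M. Jaggi. Beyond spectral gap (extended): The role of the topology in decentralized learning. arXiv:2301.02151, 2023.
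- K. Yuan, Q. Ling, and W. Yin. On the convergence of decentralized gradient descent. *SIAM J. Optim.*, 2016.

---

# Appendix

## A Related Work

*Topology and heterogeneity.* Neglia et al. (2020) explain why topology matters less when data are split at random. Vogels et al. (2023) allow step sizes beyond the spectral-gap restriction and measure heterogeneity through the pseudoinverse of the Laplacian. Versini et al. (2026) derive bias expansions involving the same pseudoinverse, and Palmieri et al. (2026) study the projection of the heterogeneity onto the network modes. Thus the relevance of quantities like $\Phi_s$ and $\nu_s$ is known, and Theorem 1 is a version suited to our purpose. Our contribution is to bound the minimum of the placement error over permutations from above and below. The closest design result is that of Le Bars et al. (2023), who learn a sparse graph from class proportions. Their rate has the factor $\bar\tau^2/p^2$, where $\bar\tau$ measures the heterogeneity of one-hop neighborhoods.

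*Discrepancy and balanced sampling.* Herding orders vectors so that their prefix sums are small (Harvey and Samadi, 2014), and it has been used to order examples in SGD (Lu et al., 2022). Prefix sums are the natural quantity on a ring, whereas Theorem 2 treats the eigenvectors of any network. Blue-noise sampling seeks vertex subsets with little low-frequency energy (Parada-Mayorga et al., 2019).

*Techniques used in the proofs.* Martingale rounding with successively dropped constraints is the cube method of Deville and Tillé (2004). Larsen (2019) protects leading eigendirections to control $\ell_2$ discrepancy. The covariance condition in Lemma 2 is due to Bansal and Garg (2017) and Bansal (2019), and Lemma 3 is a form of a bound of Lyons and Oveis Gharan (2018). We include proofs of both lemmas. Theorem 3 uses positivity of the heat kernel, as in Bilyk et al. (2019). The shifted iterates in Theorem 1(i) are analogous to those of Mishchenko et al. (2020). The method in Theorem 4 combines repeated gossip (Berahas et al., 2019) with Chebyshev acceleration (Scaman et al., 2017).

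## B Algorithms

A *cell* is a set of clients. If a cell $C$ is split into nonempty parts $C_0$ and $C_1$, define, for any matrix $G$,
$$\delta_C(G)=\frac1{|C_1|}\sum_{i\in C_1}g_i-\frac1{|C_0|}\sum_{i\in C_0}g_i.$$
For a singleton $C$, put $C_0=C$, $C_1=\emptyset$ and $\delta_C=0$. Empty cells are discarded. Let $h=\lceil\log_2n\rceil$.

**Algorithm 1 (Balanced Placement).** Input: $Z$ and $\varphi_1,\dots,\varphi_{n-1}$.

1. Build a tree of depth $h$ whose root is the set of all clients. For each cell with $|C|\ge2$, draw a uniform subset $C_1$ of size $\lfloor|C|/2\rfloor$ and let $C_0=C\setminus C_1$. Redraw until $\|\delta_C(Z)\|^2\le16/|C|$.
2. Attach all $n$ nodes to the root.
3. For $\ell=0,\dots,h-1$:
   - For each node $u$, let $C(u)$ be its current cell and set $y_u=|C(u)_1|/|C(u)|$.
   - While $F=\{u:0<y_u<1\}$ is nonempty, set $y\leftarrow\mathrm{Move}(y,\mathcal V)$. Here $\mathcal V$ is the space of vectors $v$ supported on $F$ such that
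   $$\sum_{u:\,C(u)=C}v_u=0\quad\text{for every current cell }C,\tag{7}$$
   $$\sum_uv_u\,\varphi_k(u)\,\delta_{C(u)}(Z)=0\quad\text{for }1\le k\le|F|/(4r).\tag{8}$$
   - Attach each node $u$ to the child $C(u)_{y_u}$.
4. Return $\pi$, where $\pi(u)$ is the unique client in the final cell of $u$.

**Algorithm 2 ($\mathrm{Move}(y,\mathcal V)$).**

1. Find $U\succeq0$ with trace one, range in $\mathcal V$, and $U\preceq4\operatorname{diag}(U)$.
2. Diagonalize $U=\sum_j\alpha_jv_jv_j^\top$ with $\alpha_j>0$. Let $a_j,b_j>0$ be the largest numbers such that $y+a_jv_j$ and $y-b_jv_j$ lie in $[0,1]^n$.
3. Draw $j$ with probability proportional to $\alpha_j/(a_jb_j)$.
4. Return $y+a_jv_j$ with probability $b_j/(a_j+b_j)$, and $y-b_jv_j$ otherwise.

Every move makes at least one more coordinate integral. Algorithm 1 therefore makes at most $nh$ moves. Each requires one semidefinite feasibility problem and one eigendecomposition of size at most $n$.

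## C Helper Lemmas

**Lemma 1.** Each draw in Step 1 of Algorithm 1 is accepted with probability at least $1/2$. The cells at depth $h$ are singletons, and
$$\sum_{\ell=0}^{h-1}\ \max_{C\text{ at depth }\ell}\|\delta_C(Z)\|^2\le24.$$

*Proof.* Let $m=|C|\ge2$ and $m_j=|C_j|$, and let $\bar z_C$ be the mean signature in $C$. The variance formula for sampling without replacement gives
$$\mathbb E\|\delta_C(Z)\|^2=\frac m{m_0m_1(m-1)}\sum_{i\in C}\|z_i-\bar z_C\|^2\le\frac{m^2}{m_0m_1(m-1)}.$$
For even $m$, the right side is $4/(m-1)\le8/m$. For odd $m\ge3$, it is $\frac4m\cdot\frac m{m-1}\cdot\frac{m^2}{m^2-1}\le8/m$. Markov's inequality proves the first claim.

Cells at depth $\ell\le h-1$ have size $\lfloor n/2^\ell\rfloor$ or $\lceil n/2^\ell\rceil$. Since $2^{h-1}<n\le2^h$, the cells at depth $h$ are singletons, and a non-singleton cell at depth $\ell$ has size at least $\max\{2,2^{h-1-\ell}\}$. The sum is thus at most $16(\frac12+\frac12+\frac14+\frac18+\cdots)=24$. ∎

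**Lemma 2.** Suppose that $\dim\mathcal V\ge|F|/4$ at every call of Algorithm 2. Then the matrix $U$ exists, and repeated moves form a martingale $y^0,y^1,\dots$ that ends at some $y^{\rm end}\in\{0,1\}^n$. For every stopping time $\tau$ and every vector $c$ determined by time $\tau$,
$$\mathbb E\big[\langle c,y^{\rm end}-y^\tau\rangle^2\,\big|\,\mathcal F_\tau\big]\le4\sum_uc_u^2\,y_u^\tau(1-y_u^\tau),\tag{9}$$
where $\mathcal F_\tau$ is the history up to time $\tau$.

*Proof.* Work in $\mathbb R^F$. Let $U$ and $Y$ range over positive semidefinite matrices of trace one, with the range of $U$ contained in $\mathcal V$. We need
$$\min_U\max_Y\ \langle Y,\,U-4\operatorname{diag}(U)\rangle\le0.$$
By the minimax theorem, it suffices to find for each $Y$ a nonzero $v\in\mathcal V$ with $v^\top Yv\le4v^\top\Lambda v$, where $\Lambda=\operatorname{diag}(Y)$. By continuity we may assume $Y\succ0$.

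The matrix $\Lambda^{-1/2}Y\Lambda^{-1/2}$ is positive definite with trace $|F|$. Its compression to the subspace $\Lambda^{1/2}\mathcal V$ therefore has an eigenvalue at most $|F|/\dim\mathcal V\le4$. Writing the corresponding eigenvector as $\Lambda^{1/2}v$ gives the required $v$.

Given $j$, a move has mean zero and second moment $a_jb_jv_jv_j^\top$. Its covariance $\Sigma$ is thus a positive multiple of $U$, so $\Sigma\preceq4\operatorname{diag}(\Sigma)$. This inequality is preserved under sums and expectations. Martingale increments are orthogonal, so it also holds for $\operatorname{Cov}(y^{\rm end}\mid\mathcal F_\tau)$. The diagonal entries of that matrix are $y_u^\tau(1-y_u^\tau)$, because $y_u^{\rm end}\in\{0,1\}$ has conditional mean $y_u^\tau$. ∎

**Lemma 3.** For every $\lambda>0$, we have $N^*(\lambda)\le4\sqrt{\lambda/\omega}$.

*Proof.* Fix $u$ with $a:=P_\lambda(u,u)^{1/2}>0$, and let $v=P_\lambda e_u/a$. Then
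$$\|v\|=1,\qquad v_u=a,\qquad v\perp\mathbf 1,\qquad v^\top\mathcal Lv\le\lambda.$$
Some coordinate of $v$ is negative. Follow a simple path from $u$ toward that node along edges of weight at least $\omega$, and stop at the first node where $v\le a/2$.

Suppose this path has $m$ edges. Its first $m$ nodes have $v>a/2$, so $ma^2/4\le1$. By Cauchy–Schwarz along the path,
$$\lambda\ge v^\top\mathcal Lv=\sum_{i<j}W_{ij}(v_i-v_j)^2\ge\frac{\omega(a/2)^2}m\ge\frac{\omega a^4}{16}.\qquad∎$$

**Lemma 4.** Let $W$ be transitive, and let $S$ be the right side of (3). Then $S\le H_r(s)\le2S$.

*Proof.* Every function of $\mathcal L$ has a constant diagonal, so $N^*=N$. For $k\le K$ we have $\min\{1,rk/n\}\ge\frac kK\min\{1,rK/n\}$. Hence
$$\sum_{k=1}^K\min\{1,rk/n\}\le K\min\{1,rK/n\}\le2\sum_{k=1}^K\min\{1,rk/n\}.$$
Take $K=nN(\lambda)$, divide by $n$, and integrate using
$$\int_{\lambda_k}^\infty\frac{2\,d\lambda}{(\lambda+s)^3}=\frac1{(\lambda_k+s)^2}.\tag{10}$$
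This proves both bounds. ∎

## D Theorem 1

Let $X^t$ and $\Xi^t$ have rows $x_u^t$ and $\xi_u^t$, and let $\mathcal G(X)$ have rows $\nabla f_{\pi(u)}(x_u)$. Independence across nodes gives $\mathbb E\|\varphi_k^\top\Xi^t\|^2\le\sigma^2$ for every $k\ge0$. In particular, $\mathbb E\|J\Xi^t\|^2\le\sigma^2$.

For $0\le s\le1/4$, the numbers $\beta_k=1-\lambda_k-s$ with $k\ge1$ lie in $[0,1)$. Noise terms at different times are orthogonal, so
$$\mathbb E\Big\|\sum_{j<t}(W-sI)^{t-1-j}(I-J)\Xi^j\Big\|^2\le\sum_{k\ge1}\frac{\sigma^2}{1-\beta_k^2}\le n\sigma^2\nu_s.\tag{11}$$

### D.1 Strongly Convex Clients

*Proof of Theorem 1(i).* Translate so that $x^*=0$. Put $G=G(0)$ and $A=\mathcal L+sI$, so that $sI\preceq A\preceq\frac34I$. Write
$$\mathcal G(X^t)=G_\pi+\mu X^t+\Theta^t.$$
The rows of $\Theta^t$ are gradients of the functions $f_i(x)-\langle g_i,x\rangle-\frac\mu2\|x\|^2$. These functions are convex and $L$-smooth, with zero gradient at $0$. Cocoercivity therefore gives
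$$\langle\Theta^t,X^t\rangle\ge\|\Theta^t\|^2/L.\tag{12}$$

We first separate the linear response to the heterogeneity and the noise. Let $V^0=0$ and
$$V^{t+1}=(I-A)V^t-\gamma G_\pi-\gamma(I-J)\Xi^t.$$
The deterministic part of $\varphi_k^\top V^t$ is $-\gamma\frac{1-\beta_k^t}{\lambda_k+s}\varphi_k^\top G_\pi$ for $k\ge1$, and it vanishes for $k=0$. The random part has mean zero. By (11),
$$\mathbb E\|V^t\|^2\le n\gamma^2B,\qquad B:=\Phi_s(G_\pi)+\sigma^2\nu_s.$$

The remainder $Y^t=X^t-V^t$ satisfies $Y^{t+1}=Y^t-AY^t-\gamma\Theta^t-\gamma J\Xi^t$. Dropping the time index,
$$\|Y-AY-\gamma\Theta\|^2\le\|Y\|^2-2\langle Y,AY\rangle+2\|AY\|^2-2\gamma\langle\Theta,X\rangle+2\gamma\langle\Theta,V\rangle+2\gamma^2\|\Theta\|^2.$$
The two terms involving $A$ sum to at most $-\frac s2\|Y\|^2$. Also,
$$2\gamma\langle\Theta,V\rangle\le\frac\gamma L\|\Theta\|^2+\gamma L\|V\|^2.$$
By (12) and $\gamma\le\frac1{4L}$, the total coefficient of $\|\Theta\|^2$ is negative. Hence
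$$\mathbb E\|Y^{t+1}\|^2\le(1-s/2)\,\mathbb E\|Y^t\|^2+n\gamma^3LB+\gamma^2\sigma^2.$$
Unrolling gives
$$\frac1n\mathbb E\|Y^T\|^2\le R^2e^{-sT/2}+2\kappa\gamma^2B+\frac{2\gamma\sigma^2}{\mu n}.$$
The claim follows from $\|X^T\|^2\le2\|Y^T\|^2+2\|V^T\|^2$ and $4\kappa+2\le6\kappa$. ∎

### D.2 Nonconvex Clients

*Proof of Theorem 1(ii).* The disagreement $X_\perp^t=(I-J)X^t$ starts at zero. Unrolling (1),
$$X_\perp^t=-\gamma\sum_{j<t}W^{t-1-j}\Big[(I-J)\big(\mathcal G(X^j)-\mathcal G(JX^j)\big)+G(\bar x^j)_\pi+(I-J)\Xi^j\Big].$$
Let $\rho=\max_{t\le T}(\frac1n\mathbb E\|X_\perp^t\|^2)^{1/2}$, which is finite. We bound the three contributions in the norm $(\frac1n\mathbb E\|\cdot\|^2)^{1/2}$:

- The first is at most $\gamma L\rho/p$, since $W$ contracts centered matrices by the factor $1-p$.
- By (2), mode $k$ of the second has norm at most $\gamma\zeta\|\varphi_k^\top Z_\pi\|/\lambda_k$. So the second is at most $\gamma\zeta\,\Phi_0(Z_\pi)^{1/2}$.
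- The third is at most $\gamma\sigma\nu_0^{1/2}$, by (11).

Since $\gamma L/p\le1/2$, the triangle inequality gives
$$\rho^2\le8\gamma^2\big(\zeta^2\Phi_0(Z_\pi)+\sigma^2\nu_0\big).$$

Let $\bar g^t=\frac1n\sum_u\nabla f_{\pi(u)}(x_u^t)$. Smoothness gives
$$\mathbb Ef(\bar x^{t+1})\le\mathbb Ef(\bar x^t)-\gamma\,\mathbb E\langle\nabla f(\bar x^t),\bar g^t\rangle+\frac{L\gamma^2}2\Big(\mathbb E\|\bar g^t\|^2+\frac{\sigma^2}n\Big).$$
We use $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$, the condition $\gamma L\le1$, and $\mathbb E\|\nabla f(\bar x^t)-\bar g^t\|^2\le L^2\rho^2$. This yields
$$\mathbb Ef(\bar x^{t+1})\le\mathbb Ef(\bar x^t)-\frac\gamma2\mathbb E\|\nabla f(\bar x^t)\|^2+\frac\gamma2L^2\rho^2+\frac{L\gamma^2\sigma^2}{2n}.$$
Summing over $t<T$ proves the claim. ∎

### D.3 Convex Lipschitz Clients

*Proof of Theorem 1(iii).* Translate so that $x^*=0$. Since $\mathcal L\preceq\frac12I$, we have $2\|\mathcal LX\|^2\le\langle X,\mathcal LX\rangle$. Expanding the update and conditioning on the past,
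$$\mathbb E_t\|X^{t+1}\|^2\le\|X^t\|^2-\langle X^t,\mathcal LX^t\rangle-2\gamma\langle\mathcal G(X^t),X^t\rangle+2n\gamma^2(\Gamma^2+\sigma^2).$$
Let $\psi(X)$ have rows $\psi(x_u)$. Convexity and Assumption 1 give
$$\langle\mathcal G(X),X\rangle\ge\sum_u\big(f(x_u)-f(x^*)\big)+\langle Z_\pi,\psi(X)\rangle.$$

The quadratic form of $\mathcal L$ is a weighted sum of squared differences along edges. Hence $\langle\psi(X),\mathcal L\psi(X)\rangle\le\zeta^2\langle X,\mathcal LX\rangle$. Since $Z_\pi$ is centered, Cauchy–Schwarz in the eigenbasis gives
$$2\gamma|\langle Z_\pi,\psi(X)\rangle|\le2\gamma\zeta\sqrt{n\Psi(Z_\pi)\,\langle X,\mathcal LX\rangle}\le\langle X,\mathcal LX\rangle+n\gamma^2\zeta^2\Psi(Z_\pi).$$
Combining the three displays,
$$2\gamma\sum_u\mathbb E\big[f(x_u^t)-f(x^*)\big]\le\mathbb E\|X^t\|^2-\mathbb E\|X^{t+1}\|^2+n\gamma^2\big(2\Gamma^2+2\sigma^2+\zeta^2\Psi(Z_\pi)\big).$$
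Sum over $t<T$, divide by $2\gamma nT$, and apply Jensen's inequality. ∎

## E Theorem 2

### E.1 Validity of the Placement

Condition on the tree of cells. We show by induction that every cell $C$ has exactly $|C|$ nodes attached. This holds at the root.

Suppose it holds at depth $\ell$. The sum of $y_u$ over the nodes of $C$ starts at the integer $|C_1|$, and (7) preserves it. A cell thus has either no fractional coordinate or at least two. So (7) imposes at most $|F|/2$ nontrivial equations. Condition (8) imposes at most $r\cdot|F|/(4r)=|F|/4$ scalar equations.

Hence $\dim\mathcal V\ge|F|/4$, and Lemma 2 applies. At the end of the level, exactly $|C_1|$ nodes move to $C_1$. This completes the induction and shows that $\pi$ is a permutation.

By the martingale property, a node in $C$ moves to $C_j$ with conditional probability $|C_j|/|C|$. Multiplying along a branch shows that each $\pi(u)$ is uniformly distributed.

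### E.2 Proof of Theorem 2

*Proof.* For a centered matrix $G$, let row $u$ of $S^\ell$ be the mean of $g_i$ over the cell of node $u$ at depth $\ell$. Then $S^0=0$ and $S^h=G_\pi$. Row $u$ of the increment $Q^\ell=S^{\ell+1}-S^\ell$ is
$$Q_u^\ell=(y_u^{\rm end}-y_u^0)\,\delta_{C(u)}(G),$$
where $y$ is the rounding process at level $\ell$. Each increment has mean zero given the earlier levels. Therefore
$$\mathbb E\|P_\lambda G_\pi\|^2=\sum_\ell\mathbb E\|P_\lambda Q^\ell\|^2,\qquad \sum_\ell\mathbb E\|Q_u^\ell\|^2=\mathbb E\|g_{\pi(u)}\|^2=\frac{\|G\|^2}n.\tag{13}$$
Let $K=nN(\lambda)$. The case $K=0$ is trivial, so assume $K\ge1$. Then
$$\|P_\lambda Q^\ell\|^2=\sum_{k=1}^K\Big\|\sum_u(y_u^{\rm end}-y_u^0)\,\varphi_k(u)\,\delta_{C(u)}(G)\Big\|^2.\tag{14}$$

*The bound for general $G$.* Apply (9) with $\tau=0$ to each $k$ and each coordinate in (14). This gives
$$\mathbb E\|P_\lambda Q^\ell\|^2\le4\sum_uP_\lambda(u,u)\,\mathbb E\big[y_u^0(1-y_u^0)\|\delta_{C(u)}(G)\|^2\big]=4\sum_uP_\lambda(u,u)\,\mathbb E\|Q_u^\ell\|^2.$$
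By (13), $\mathbb E\|P_\lambda G_\pi\|^2\le4K\|G\|^2/n$. This is the second inequality in (4).

*The bound for $G=Z$.* Let $\tau$ be the first time in level $\ell$ at which $|F|<4Kr$. Every move before $\tau$ satisfies (8) for all $k\le K$. We may therefore replace $y^0$ by $y^\tau$ in (14). Applying (9),
$$\mathbb E\|P_\lambda Q^\ell\|^2\le\mathbb E\sum_u4y_u^\tau(1-y_u^\tau)\,P_\lambda(u,u)\,\|\delta_{C(u)}(Z)\|^2.$$
Fewer than $4Kr$ terms are nonzero, and $4y(1-y)\le1$. Hence
$$\mathbb E\|P_\lambda Q^\ell\|^2\le4Kr\,N^*(\lambda)\max_{C\text{ at depth }\ell}\|\delta_C(Z)\|^2.$$
By (13) and Lemma 1, $\mathbb E\|P_\lambda Z_\pi\|^2\le96KrN^*(\lambda)$. This is the first inequality in (4).

*The placement error.* Since $\|Z\|^2\le n$, the two inequalities together give
$$\frac1n\mathbb E\|P_\lambda Z_\pi\|^2\le96N(\lambda)\min\{1,rN^*(\lambda)\}.\tag{15}$$
By (10),
$$\Phi_s(G_\pi)=\int_0^\infty\frac{\|P_\lambda G_\pi\|^2}n\frac{2\,d\lambda}{(\lambda+s)^3},\qquad H_\infty(s)=\int_0^\infty N(\lambda)\frac{2\,d\lambda}{(\lambda+s)^3}.$$
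Integrating (15) and the second inequality in (4) proves (5). ∎

## F Theorem 3

*Proof of (i).* Fix an integer $1\le m\le n/r$. For each $c\le r$, give $m$ clients the vector $a_i=e_c\in\mathbb R^r$, and give the remaining clients $a_i=0$. Let $z_i=a_i-\frac mn\mathbf 1$. Then $Z$ is centered. Each $\|z_i\|^2$ equals either $1-2m/n+rm^2/n^2$ or $rm^2/n^2$, and both are at most one.

Fix any placement, and let $S$ be the set of the $m$ nodes that hold type $c$. The matrix $e^{-t\mathcal L}=e^{-t}e^{tW}$ has nonnegative entries, and its diagonal is constant by transitivity. Dropping the off-diagonal entries,
$$\sum_{k\ge1}e^{-t\lambda_k}\langle\varphi_k,\mathbf 1_S\rangle^2=\mathbf 1_S^\top e^{-t\mathcal L}\mathbf 1_S-\frac{m^2}n\ge\frac mn\Big(\sum_{k\ge1}e^{-t\lambda_k}-(m-1)\Big).$$
The left side is also nonnegative. Each $k\ge1$ with $\lambda_k\le1/t$ contributes at least $1/e$ to the last sum, and $e<3$. Therefore
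$$\sum_{k\ge1}e^{-t\lambda_k}\langle\varphi_k,\mathbf 1_S\rangle^2\ge\frac m{en}\,\#\{k\ge3m-2:\lambda_k\le1/t\}.$$

Multiply by $te^{-st}$ and integrate over $t>0$. We have
$$\int_0^\infty te^{-(s+\lambda_k)t}dt=\frac1{(\lambda_k+s)^2},\qquad \int_0^{1/\lambda_k}te^{-st}dt\ge\int_0^{1/(\lambda_k+s)}\frac te\,dt=\frac1{2e(\lambda_k+s)^2}.$$
Summing over the $r$ types and dividing by $n$ gives
$$\Phi_s(Z_\pi)\ge\frac{A_m}{2e^2},\qquad A_m:=\frac{rm}{n^2}\sum_{k\ge3m-2}\frac1{(\lambda_k+s)^2}.$$
Since $2e^2<15$, choosing the best $m$ proves the first inequality.

For the second, sum $A_m$ over the powers of two $m=1,2,4,\dots$ that are at most $n/r$. There are at most $\log_2(2n/r)$ of them. For each $k$, the largest one not exceeding $(k+2)/3$ satisfies $rm/n\ge\frac16\min\{1,rk/n\}$. By Lemma 4, the sum is at least $H_r(s)/12$. Thus $\max_mA_m\ge H_r(s)/(12\log_2(2n/r))$. ∎

*Proof of (ii).* Take $Z$ from (i) with $s=1/T$. Let $f_i(x)=\frac\mu2\|x\|^2+\zeta\langle z_i,x\rangle$ and $\|x^0\|=R$. Then $x^*=0$. With $\alpha=\gamma\mu\le1/4$, solving (1) mode by mode gives
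$$\frac{\|X^T\|^2}n=(1-\alpha)^{2T}R^2+\frac{\zeta^2}{\mu^2n}\sum_{k\ge1}\Big(\frac\alpha{\lambda_k+\alpha}\Big)^2\big(1-(1-\lambda_k-\alpha)^T\big)^2\|\varphi_k^\top Z_\pi\|^2.$$

If $\alpha T\le1$, the first term is at least $e^{-3}R^2$, because $1-\alpha\ge e^{-3\alpha/2}$ on $[0,1/4]$.

If $\alpha T>1$, then $1-(1-\lambda_k-\alpha)^T\ge1-1/e$ and $\frac\alpha{\lambda_k+\alpha}\ge\frac{1/T}{\lambda_k+1/T}$. The second term is then at least $(1-1/e)^2\zeta^2\Phi_{1/T}(Z_\pi)/(\mu^2T^2)$, and (i) completes the proof. ∎

## G Special Cases

### G.1 Arbitrary and Random Placements

*Proof of Example 1.* The bounds for arbitrary $\pi$ follow from $\lambda_k\ge p$ and $\|Z\|^2\le n$. For uniform $\pi$ and $u\ne v$, centering gives
$$\mathbb E\|g_{\pi(u)}\|^2=\frac{\|G\|^2}n,\qquad \mathbb E\langle g_{\pi(u)},g_{\pi(v)}\rangle=-\frac{\|G\|^2}{n(n-1)}.$$
For $k\ge1$, $\varphi_k$ is a unit vector orthogonal to $\mathbf 1$. Hence $\mathbb E\|\varphi_k^\top G_\pi\|^2=\|G\|^2/(n-1)$. ∎

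### G.2 Every Connected Network

*Proof of Example 2.* Lemma 3 gives $NN^*\le16\lambda/\omega$. Hence
$$H_r(s)\le\frac{16r}\omega\int_0^\infty\frac{2\lambda\,d\lambda}{(\lambda+s)^3}=\frac{16r}{\omega s},\qquad \nu_s=\int_0^\infty\frac{N(\lambda)\,d\lambda}{(\lambda+s)^2}\le\frac4{\sqrt\omega}\int_0^\infty\frac{\sqrt\lambda\,d\lambda}{(\lambda+s)^2}\le\frac7{\sqrt{\omega s}}.$$
Next, $\Psi(Z_\pi)=\int_p^\infty\frac1n\|P_\lambda Z_\pi\|^2\lambda^{-2}d\lambda$. On $[p,1]$, (4) bounds the expected integrand by $1536r/(\omega\lambda)$. On $[1,\infty)$, the integrand is at most $\lambda^{-2}$. This gives the bound on $\mathbb E\Psi$. The two rates follow by substituting these bounds, together with (2) and (5), into Theorem 1. ∎

### G.3 Tori

*Proof of Example 3 and Table 1.* The eigenvalues of $\mathcal L$ are $\frac1{4D}\sum_{a=1}^D(1-\cos\theta_a)$, where each $\theta_a$ is the argument of an $M$-th root of unity. They are comparable to $\|j\|^2/M^2$ for $j\in\mathbb Z^D\cap(-M/2,M/2]^D$. Counting lattice points gives
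$$\lambda_k\asymp(k/n)^{2/D}\quad(k\ge1),\qquad N(\lambda)\lesssim\lambda^{D/2}.\tag{16}$$
By (3),
$$H_r(0)\asymp n^{4/D-1}\Big(\frac rn\sum_{1\le k\le n/r}k^{1-4/D}+\sum_{n/r<k<n}k^{-4/D}\Big).$$
This has order $rn^2$, $r\log(2n/r)$ and $r^{1/3}$ for $D=1,2,3$.

Similarly, $H_\infty(0)\asymp n^{4/D-1}$ for $D\le3$, which gives the column for Random Placement. The value $p^{-2}\asymp n^{4/D}$ is attained up to a constant when the placed signatures form a slowest cosine wave.

For $D=1,2$, the choice $m=1$ gives $\underline H_r(0)\gtrsim r/(np)^2$, which has order $rn^2$ and $r$. For $D=3$, take $m=\max\{1,\lfloor n/(6r)\rfloor\}$, so that $rm/n\ge1/12$. Keeping only the terms $3m-2\le k\le6m-4$ gives $\underline H_r(0)\gtrsim(n/m)^{1/3}\ge r^{1/3}$.

To obtain (6), let $B=\sigma^2\nu_0+\zeta^2H_r(0)$ and take
$$\gamma=\min\Big\{\frac p{2L},\ \Big(\frac{n\Delta}{L\sigma^2T}\Big)^{1/2},\ \Big(\frac\Delta{L^2BT}\Big)^{1/3}\Big\}.$$
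For constant $L,\Delta,\sigma,\zeta$, the first term of (6) dominates once $T\gtrsim n^3B^2+n/p^2$. For $D=2$, we have $\nu_0\asymp\log n$, $B\lesssim r\log n$ and $p\asymp1/n$. ∎

### G.4 One Pilot Run

*Proof of Example 4.* Let $\rho=\|\tilde x-x^*\|$, $G=G(x^*)$ and $\tilde G=G(\tilde x)$. We omit the argument $s$ of the functions $H$. Jensen's inequality, Theorem 1(i) and Example 1 give
$$\mathbb E\rho^2\le e_0+12\kappa\gamma^2\zeta_*^2H_\infty.$$
By smoothness, the rows of $\tilde G$ have norm at most $\zeta_*+2L\rho$. Since centering is an orthogonal projection, we also have $\|G-\tilde G\|^2\le nL^2\rho^2$.

Condition on the pilot run. Apply the first bound in (5) to the rescaled $\tilde G$, and the second to $G-\tilde G$:
$$\mathbb E[\Phi_s(G_\pi)\mid\tilde x]\le192(\zeta_*+2L\rho)^2H_d+8L^2\rho^2H_\infty\le384\zeta_*^2H_d+1544L^2\rho^2H_\infty.$$
Now apply Theorem 1(i) to the second run, and use $\gamma^2L^2=\kappa^2s^2$. The error is at most a constant times
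$$(1+\kappa^3s^2H_\infty)e_0+\kappa\gamma^2\zeta_*^2\big(H_d+\kappa^3s^2H_\infty^2\big).$$
Finally, $\int_0^\infty2(\lambda+s)^{-3}d\lambda=s^{-2}$. Cauchy–Schwarz and $N\le N^*\le1$ give
$$s^2H_\infty^2\le\int_0^\infty N(\lambda)^2\frac{2\,d\lambda}{(\lambda+s)^3}\le H_1.\qquad∎$$

## H Theorem 4

*Proof of (i).* Let $\lambda_*=c\,n_\varepsilon^{-2/D}$. By (16), we can choose $c\le1/2$, depending only on $D$, so that $N(\lambda_*)\le1/(768n_\varepsilon)$. If $n_\varepsilon=n$, this forces $N(\lambda_*)=0$, because $nN(\lambda_*)$ is an integer. In each of the three cases in the definition of $n_\varepsilon$, (15) now gives
$$\frac1n\mathbb E\|P_{\lambda_*}Z_\pi\|^2\le\varepsilon/8.$$

Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$, and define
$$q(\lambda)=\frac{\mathsf T_k(1+\lambda_*-\lambda)}{\mathsf T_k(1+\lambda_*)}.$$
Then $q(0)=1$ and $|q|\le1$ on $[0,1/2]$. On $[\lambda_*,1/2]$, we have $|q|\le2(1+\sqrt{2\lambda_*})^{-k}$. Some degree $k=O(n_\varepsilon^{1/D}\log(2/\varepsilon))$ therefore makes $q^2\le\varepsilon/8$ on this interval. With $G=G(x^*)$, (2) yields
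$$\frac1n\mathbb E\|q(\mathcal L)G_\pi\|^2\le\varepsilon\zeta^2/4.$$

Start from $X^0=0$ and iterate
$$X^{t+1}=q(\mathcal L)\big(X^t-\mathcal G(X^t)/L\big).$$
Each iteration uses $k$ rounds. Let $X^*$ have all rows equal to $x^*$, so that $q(\mathcal L)X^*=X^*$ and $\mathcal G(X^*)=G_\pi$. Each map $x\mapsto x-\nabla f_i(x)/L$ is a $(1-1/\kappa)$-contraction. Hence
$$\|X^{t+1}-X^*\|\le(1-1/\kappa)\|X^t-X^*\|+\|q(\mathcal L)G_\pi\|/L.$$
Unrolling and applying Minkowski's inequality,
$$\Big(\frac1n\mathbb E\|X^t-X^*\|^2\Big)^{1/2}\le\Big(e^{-t/\kappa}+\frac{\sqrt\varepsilon}2\Big)\frac\zeta\mu.$$
It suffices to take $t=\lceil\kappa\ln(2/\sqrt\varepsilon)\rceil$. ∎

*Proof of (ii).* Let $b=(2T+1)^D$, which bounds the number of nodes within distance $T$ of any node. Put $m=\lfloor n/(2b)\rfloor$ and $r'=\min\{r,b\}$. Since $b<n/32$, we have $m\ge n/(4b)$. Also, $r'm\le n/2$.

For each $c\le r'$, give $m$ clients the function $\frac\mu2\|x\|^2-\zeta\langle e_c,x\rangle$. Give the remaining clients $\frac\mu2\|x\|^2$. Assumption 1 holds with $\psi(x)=-\zeta x$ and centered indicator signatures, as in Appendix F. The first $r'$ coordinates of $x^*$ equal $\zeta m/(\mu n)$ and the others vanish, so $\|x^*\|\le\zeta/\mu$.

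Fix a placement, a run of any method, and a type $c$. By induction on the rounds, a node at distance more than $T$ from every client of type $c$ holds only vectors whose $c$-th coordinate is zero. There are at least $n-mb\ge n/2$ such nodes. Summing over $c$,
$$\frac1n\sum_u\|x_u-x^*\|^2\ge\frac{r'}2\Big(\frac{\zeta m}{\mu n}\Big)^2\ge\frac{\min\{r,b\}}{32b^2}\cdot\frac{\zeta^2}{\mu^2}.$$
The hypothesis gives $b<1/(32\varepsilon)$ and $b<\sqrt{r/\varepsilon}/32$, so the right side exceeds $\varepsilon\zeta^2/\mu^2$. The bound holds for every realization, so it also covers randomized placements and methods. ∎
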